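# How Many Mistakes Must the Human Make? A Sharp Computational Threshold for Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier and a *rejector*, which decides when to defer to a human, can be trained to error $\epsilon$ from about $d/\epsilon$ examples whenever some pair of halfspaces in $\mathbb R^d$ has zero error. We determine how many examples are needed when exact training is too slow. Suppose the human errs with probability $p$ on the inputs that the optimal pair does not defer. Under Gap-ETH, at margin $d^{-1/2}$ and for $\epsilon$ below a constant fraction of $p$, learning a linear pair takes $\Omega(d/(p\epsilon))$ examples or $2^{\Omega(d)}$ time. Both bounds are attained. Thus a more accurate human forces an efficient learner to collect more data. Slightly below this threshold, efficient linear methods cannot even beat the best policy that ignores the input, unless $NP\subseteq P/\mathrm{poly}$. If deferral has a cost or a budget, nearly the same threshold holds for arbitrary model classes under the Learning with Errors assumption.

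## 1 Introduction

A predictive model that works alongside a human can hand over the cases it is likely to get wrong. Training such a team is expensive, because every example needs both a true label and a human prediction.

Consider a clinic where a model and a dermatologist share the screening of skin lesions. On some training image the model keeps the case and is wrong, while the dermatologist is right. We could correct the classifier, or we could teach the rejector to defer, and the example does not say which. Had the dermatologist been wrong, only the first repair would be possible. We show that efficient training depends on examples of this second kind, and we determine how many it needs.

**What Is Known.** Mozannar et al. (2023) study the *realizable* setting, in which some halfspace classifier and halfspace rejector have zero error. They prove that finding a good pair is NP-hard. They give an exact mixed integer linear program (MILP) and propose a surrogate loss as its scalable replacement. Their hardness proof uses a human who always gives the same answer. Their realizable experiments use a human who errs at random, at some rate $p$, outside the deferral region, and there the surrogate does about as well as the MILP. Can an efficient method always match the MILP for such a human?

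**The Effective Sample Size.** Their generalization bound for the MILP depends on the sample size $n$ through $n\,\mathbb P(H\ne Y)$, the expected number of human mistakes. For exact training this dependence is unnecessary, as a VC bound shows. We prove that it is unavoidable for efficient training. On our main hard instances, an efficient learner must see $\Theta(d/\epsilon)$ human *mistakes*, while an exponential-time learner needs only $O(d/\epsilon)$ *examples*.

| Deferral cost | Output | Assumption | Unlimited time | Efficient: necessary | Efficient: sufficient |
|---|---|---|---|---|---|
| none | two halfspaces | Gap-ETH | $O(d/\epsilon)$ | $\Omega(d/(p\epsilon))$ | $O(d/(p\epsilon))$ |
| none | function of $O(1)$ halfspaces | $NP\not\subseteq P/\mathrm{poly}$ | $\tilde O(d/\epsilon)$ | $d^{1-\alpha}/(p\epsilon)$ | $O(d^{1+\alpha}/(p\epsilon))$ |
| constant | arbitrary | LWE | $\tilde O(d^{1+\alpha}/\epsilon)$ | $d^{1-\alpha}/(p\epsilon)$ | $O(d/(p\epsilon))$ |

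*Table 1: Sample sizes in the settings of Theorems 1, 2 and 3. The constant $\alpha>0$ is arbitrary, and $1/p$ may be any polynomial in $d$.*

Section 3 defines the problem. Section 4 gives the lower bounds, and Section 5 shows that they are tight. Our contributions are:

- **A Sharp Threshold:** We determine, up to a constant factor, the sample complexity of learning a linear pair in subexponential time.
- **No Complementarity Below the Threshold:** With slightly fewer examples, an efficient linear learner cannot guarantee even a 1% improvement on the best trivial policy.
- **Arbitrary Model Classes:** With a deferral cost or a coverage constraint, the lower bound extends to all polynomial-time learners.

## 2 Related Work

Much of the theory of deferral concerns surrogate losses (Mozannar and Sontag, 2020; Verma and Nalisnick, 2022; Mao et al., 2024). Charusaie et al. (2022) study sample efficiency, and Dang et al. (2026) give online regret bounds. The closest work is that of Mozannar et al. (2023). Hardness is also known for reliable learning (Kalai et al., 2012) and for classification with halfspace selectors (Huang and Juba, 2025). Those results rule out efficient learning at every polynomial sample size. We know of no earlier tradeoff between time and samples for deferral.

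Such tradeoffs originate with Decatur et al. (2000). For halfspaces they are known under average-case assumptions (Daniely et al., 2013) and in restricted models of computation (Diakonikolas et al., 2023). Blanc et al. (2025) obtain sharp tradeoffs from worst-case assumptions, for specially built classes that encode NP witnesses. They ask whether their technique applies to previously studied classes. Their reduction guesses the sample's labels. Theorem 1 adapts this idea to an existing model, although only for restricted outputs. Our reduction has to guess only an $O(p\epsilon)$ fraction of the human's answers, which makes the bound tight in $d$, $p$ and $\epsilon$ together.

We use several known ingredients:

- the link between deferral and intersections of halfspaces (Mozannar et al., 2023);
- the set-splitting reduction of Blum and Rivest (1992), and the hardness theorem of Khot and Saket (2011);
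- a covering argument in the style of Fortnow and Santhanam (2011);
- the representation of lattice decryption by quadratic thresholds (Klivans and Sherstov, 2009).

Our upper bounds adapt weighted majority (Littlestone and Warmuth, 1994), inverse-margin reweighting (Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024), and sampling-based cutting planes (Bertsimas and Vempala, 2004).

## 3 Deferring to a Fallible Human: Problem Setup

An example consists of features $X\in\mathbb R^d$ with $\|X\|_2\le1$, a label $Y\in\{\pm1\}$ and a human prediction $H\in\{\pm1\}$. A *system* is a classifier $m:\mathbb R^d\to\{\pm1\}$ together with a rejector $r:\mathbb R^d\to\{0,1\}$. Its error, and its loss at deferral cost $c$, are
$$L(m,r)=\mathbb P(r(X)=0,\ m(X)\ne Y)+\mathbb P(r(X)=1,\ H\ne Y),$$
$$L_c(m,r)=L(m,r)+c\,\mathbb P(r(X)=1).$$

**Assumption 1 (Realizable Setting with a Fallible Human).** There are vectors $M^*,R^*$ of norm at most one such that, almost surely, one of the following holds:

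1. $R^{*\top}X\ge\gamma$ and $H=Y$.
2. $R^{*\top}X\le-\gamma$, $\ YM^{*\top}X\ge\gamma$, and $p(X):=\mathbb P(H\ne Y\mid X)\ge p$.

We write $m^*(x)=\mathrm{sign}(M^{*\top}x)$ and $r^*(x)=\mathbb I[R^{*\top}x>0]$. Let $\mathcal P(d,\gamma,p)$ be the class of these distributions, and let $\mathcal P_=(d,\gamma,p)$ be the subclass with $p(X)=p$ in case 2. Our lower bounds hold for $\mathcal P_=$ and our upper bounds for $\mathcal P$.

The human in $\mathcal P_=$ is the one in the realizable experiments of Mozannar et al. (2023), where $p$ is called $p_{h0}$. Unlike those experiments, we allow arbitrary feature distributions, and arbitrary labels on the deferral region.

**Learners.** A learner knows the parameters, requests $n$ independent examples, and must meet its goal with probability $2/3$ on every distribution in the class. Inputs are rational with $\mathrm{poly}(d)$ bits, and running time includes reading the sample. In the lower bounds, $p(d)$ and $\epsilon(d)$ are any rational sequences in $(0,1]$ computable in time $\mathrm{poly}(d)$. We rule out learners that succeed for all large $d$.

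The *positive region* of a system is $A=\{x:r(x)=0,\ m(x)=+1\}$. A *two-halfspace learner* outputs a system along with two affine halfspaces, open or closed, whose intersection is $A$. This covers all halfspace pairs. It also covers surrogate methods with linear scores $g_+,g_-,g_\bot$ and a rejection threshold $\tau$, including `RealizableSurrogate`. For those methods, $A=\{g_+\ge g_-\}\cap\{g_\bot-g_+<\tau\}$.

**Exact Training.** For halfspace pairs, the events "the system errs" and "the system defers" form classes of VC dimension $O(d)$. By the relative VC bounds (Vapnik, 1998), an empirical minimizer such as the MILP reaches error $\epsilon$ from $\tilde O(d/\epsilon)$ examples. With a cost $c\le1$, it reaches loss $L_c(m^*,r^*)+\epsilon$ from $\tilde O\big(d\,(\mathbb P(r^*=1)+\epsilon)/\epsilon^2\big)$ examples. Neither bound involves $p$. For $c=0$, a standard experts argument also gives a bound without logarithms.

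**Proposition 1.** *On $\mathcal P(d,\gamma,p)$, a halfspace pair with error at most $\epsilon$ can be learned from $n=\lceil18/(\gamma^2\epsilon)\rceil$ examples in time $4^{1/\gamma^2}\mathrm{poly}(n,d)$.*

## 4 The Sample Cost of Efficient Training

Complete proofs of all statements are in the Appendix.

### 4.1 A Sharp Threshold

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Assumption 2 (Gap-ETH).** There are constants $\rho,\eta>0$ such that no randomized $O(2^{\eta N})$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\rho N$ clauses.

**Theorem 1.** *Under Gap-ETH there is a constant $\kappa>0$ such that the following holds whenever $\epsilon\le\kappa p$. No two-halfspace learner reaches error $\epsilon$ on $\mathcal P_=(d,d^{-1/2},p)$ using at most*
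$$\frac{\kappa d}{p\epsilon}\ \text{ examples}\qquad\text{and}\qquad 2^{\kappa d}\ \text{ time}.$$
*The hard distributions satisfy $p/2\le\mathbb P(H\ne Y)\le p$.*

*Proof sketch.* We encode a formula so that its satisfying assignment determines which negative points are deferred. These points have total mass $O(\epsilon)$. Features and labels can be sampled without the assignment. So can the human's answer, except when a negative point is drawn and the human's error coin comes up. This happens $O(np\epsilon)$ times, and we try all outcomes. $\square$

Both resources are tight. At this margin, $O(d/(p\epsilon))$ examples suffice in polynomial time (Theorem 4), and $O(d/\epsilon)$ examples suffice in time $4^d\,\mathrm{poly}(n,d)$ (Proposition 1). So saving more than a constant factor in data requires exponential time, and exponential time saves a factor of order $1/p$.

**Corollary 1.** *Assume Gap-ETH, $\gamma=d^{-1/2}$ and $1/p\le\mathrm{poly}(d)$. Error $\kappa p$ can be reached from $O(d/p)$ examples. Its sample complexity for polynomial-time two-halfspace learners is $\Theta(d/p^2)$.*

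### 4.2 No Complementarity Below the Threshold

Theorem 1 leaves room for a smaller gain from fewer examples. To rule this out, consider the three policies that ignore the input: always defer, always predict $+1$, and always predict $-1$. The best of them has error
$$L_{\rm triv}=\min\{\mathbb P(H\ne Y),\ \mathbb P(Y=-1),\ \mathbb P(Y=+1)\}.$$

**Theorem 2.** *Fix $\alpha,\delta\in(0,1)$ and an integer $\ell$, and let $1/\mathrm{poly}(d)\le\epsilon\le p/3$. Consider polynomial-time learners that output their system as a function of $\ell$ halfspaces. Unless $NP\subseteq P/\mathrm{poly}$, no such learner reaches*
$$L(m,r)\le\max\{\epsilon,\ (1-\delta)L_{\rm triv}\}$$
*on $\mathcal P_=(d,2^{-d^\alpha},p)$ from $d^{1-\alpha}/(p\epsilon)$ examples.*

*Proof sketch.* We place many small hard instances in orthogonal blocks. Below the threshold, a typical block receives no informative human mistake. A learner that does well on average must therefore solve some blocks unaided. The remaining blocks are supplied as advice. $\square$

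### 4.3 Arbitrary Model Classes

When deferral has a cost, no restriction on the output is needed. We use the Learning with Errors assumption (Regev, 2009), with only polynomial hardness.

**Assumption 3 (LWE).** There are a modulus $12\le q(k)\le\mathrm{poly}(k)$ and a distribution $\chi$ on the integers in $[-q/8,q/8]$, both computable in polynomial time, with the following property. Let $s\in\mathbb Z_q^k$ be a uniform secret. No polynomial-time algorithm has non-negligible advantage in distinguishing independent samples $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform and $e\sim\chi$, from uniform samples.

**Theorem 3.** *Fix $c\in(0,1/2]$ and $\alpha\in(0,1)$. Let $1/p,1/\epsilon\le\mathrm{poly}(d)$ and $\epsilon\le d^{-\alpha}$. Under LWE, no polynomial-time learner that outputs a circuit for its system reaches*
$$L_c(m,r)\le L_c(m^*,r^*)+\epsilon$$
*on $\mathcal P_=(d,d^{-1/2},p)$ from $d^{1-\alpha}/(p\epsilon)$ examples. This holds even if $\mathbb P(r^*=1)\le d^\alpha\epsilon$.*

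*The same bound holds for learners that are given a budget $\beta\ge\mathbb P(r^*=1)$ and must achieve $L(m,r)\le\epsilon/2$ and $\mathbb P(r=1)\le\beta+\epsilon/2$.*

*Proof sketch.* In each block, the features encrypt the label under an independent key. A quadratic threshold isolates a noticeable fraction of the positive examples, and the optimal rejector keeps these. A competitive system must distinguish the two labels in many blocks. Most blocks contain no human mistake, so such a system breaks the encryption. $\square$

**Why Restrict the Output at Zero Cost?** Removing the restriction from Theorem 1 would show that intersections of two halfspaces are not PAC learnable in polynomial time. To our knowledge this remains open (see Alman et al., 2026).

To see the implication, suppose they are learnable. For each $y\in\{\pm1\}$, call an example positive if $H\ne Y=y$ and negative if $Y=-y$. Replace every other example by the origin, labeled negative. These labels agree with the set $\{R^{*\top}x<0,\ yM^{*\top}x>0\}$. Learn a hypothesis $A_y$ with error $\epsilon/2$, predict $y$ on $A_y$ with ties broken arbitrarily, and defer elsewhere. Every system error is an error of some $A_y$. With boosting (Schapire, 1990), this uses $\mathrm{poly}(d)\,\tilde O(1/\epsilon)$ examples, however small $p$ is.

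## 5 Matching Upper Bounds

We control both the error and the unnecessary deferrals through
$$D(m,r)=\mathbb P(r=0,\ m\ne Y)+\mathbb P(r=1,\ r^*=0).$$
The human errs only where $r^*=0$, so $L\le D$. Also $\mathbb P(r=1)\le\mathbb P(r^*=1)+D$. Hence $D\le\epsilon/2$ meets every goal in Section 4.

**Theorem 4.** *On $\mathcal P(d,\gamma,p)$, a halfspace pair with $D\le\epsilon$ can be learned from*
$$n=O\!\left(\frac{\min\{\gamma^{-2},\ d\log(4/\gamma)\}}{p\epsilon}\right)$$
*examples in time $\mathrm{poly}(n,d,\log(1/\gamma))$.*

The first bound comes from one pass over the data. Start with $M=R=0$. On an example $(x,y,h)$, compute $s=R^\top x$, $B=\mathbb I[yM^\top x\le0]$ and $F=\mathbb I[h\ne y]$. Then apply each rule whose condition holds:

| Rule | Condition | Update |
|---|---|---|
| (a) | $B=1$ and $F=1$ | $M\leftarrow M+yx$ |
| (b) | $B=1$ and $s\le0$ | $R\leftarrow R+\dfrac{p-F}{1+\lfloor -s\rfloor}\,x$ |
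| (c) | $F=1$ and $s>0$ | $R\leftarrow R-x$ |

Output the pair held at the start of a uniformly random round.

Rule (b) handles the ambiguous example from the Introduction. When the human is right, it takes a step of size about $p$ toward deferring. If that direction is wrong, the human errs on such inputs with probability at least $p$, and the resulting steps of size about one undo it. The second bound uses the same three conditions with log-concave weights.

## 6 Conclusion

For a fallible human, efficient learning to defer costs a factor of order $1/p$ more data than exact training. No choice of surrogate or optimizer removes this cost for linear models in the worst case. Once deferral has a price, no choice of model class removes it either, up to factors $d^\alpha$. The advantage of exact methods therefore grows with the accuracy of the human.

Our lower bounds rest on complexity assumptions and use worst-case features and labels. We do not know whether the gap persists when labels on the deferral region are uniformly random, as in the synthetic data of Mozannar et al. (2023).

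## References

- J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- D. Bertsimas, S. Vempala. Solving convex programs by random walks. *JACM*, 2004.
- G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
- A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.
- C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.
- G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*, 2024.
- M.-A. Charusaie, H. Mozannar, D. Sontag, S. Samadi. Sample efficient learning of predictors that complement humans. *ICML*, 2022.
- H. D. Dang, Y. Montreuil, M. Meyer, A. Carlier, L. X. Ng, W. T. Ooi. Online learning-to-defer with varying experts. arXiv:2605.12340, 2026.
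- A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.
- S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Computing*, 2000.
- I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. *COLT*, 2023.
- I. Diakonikolas, N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. *NeurIPS*, 2024.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
- L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *JCSS*, 2011.
- J. Huang, B. Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172, 2025.
- A. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. *JCSS*, 2012.
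- S. Khot, R. Saket. On the hardness of learning intersections of two halfspaces. *JCSS*, 2011.
- A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
- N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.
- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- A. Mao, M. Mohri, Y. Zhong. Realizable H-consistent and Bayes-consistent loss functions for learning to defer. *NeurIPS*, 2024.
- H. Mozannar, H. Lang, D. Wei, P. Sattigeri, S. Das, D. Sontag. Who should predict? Exact algorithms for learning to defer to humans. *AISTATS*, 2023.
- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
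- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.
- R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
- R. Verma, E. Nalisnick. Calibrated learning to defer with one-vs-all classifiers. *ICML*, 2022.

## Appendix A: Deferred Proofs

The reductions simulate biased coins with fair bits. The resulting error is exponentially small, and we omit it.

### A.1 Section 3 (Exact Training)

**Proof of Proposition 1.** Maintain a weighted collection of pairs $(M,R)$, starting from $(0,0)$ with weight one. On each example, replace every pair that errs by its children, each with a quarter of the parent's weight:

- If the pair deferred, its only child is $(M,R-x)$.
- Otherwise its children are $(M+yx,R)$ and $(M,R+x)$.

Delete pairs of depth greater than $2/\gamma^2$. The remaining pairs are leaves of a binary tree, so there are at most $4^{1/\gamma^2}$ of them.

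Some child is always a correct perceptron update toward $M^*$ or $R^*$. In the first case the human erred, so $r^*(x)=0$. In the second case, take the first child if $r^*(x)=0$ and the second child otherwise. By the perceptron bound, this lineage makes at most $\gamma^{-2}$ updates to each vector. It is therefore never deleted, and its weight stays at least $4^{-2/\gamma^2}$.

Let $f_t$ be the fraction of the weight that errs in round $t$. That round multiplies the total weight by at most $1-f_t/2$. Hence $\sum_tf_t\le4\ln4/\gamma^2<6/\gamma^2$. Choose a uniform round, and sample a pair by its weight at the start of that round. Its expected error is at most $6/(\gamma^2n)\le\epsilon/3$, and Markov's inequality finishes the proof. $\square$

### A.2 Section 4.1 (Sharp Threshold)

**The points.** Let $\varphi$ be a 3-CNF formula with $N$ clauses, and set $d=512N$. Let $V$ consist of both literals of each variable and an extra element $f$, so $|V|\le6N+1$. For each clause $z_1\vee z_2\vee z_3$, list four quadruples: $(z_1,z_2,z_3,f)$, and $(z_j,z_j,\bar z_j,\bar z_j)$ for $j=1,2,3$.

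Take distinct standard basis vectors $e_0$ and $(e_v)_{v\in V}$ of $\mathbb R^d$. Put $x_v=(e_0+e_v)/2$. For a quadruple $S$, let $x_S$ be the average of the points of its four entries. With $S$ uniform in the list and $v$ a uniform entry of $S$, define
$$\mathrm{viol}(A)=\mathbb P(x_S\notin A)+\mathbb P(x_v\in A).$$

**Lemma A.1.** *If every assignment violates at least $\rho N$ clauses, then $\mathrm{viol}(G_1\cap G_2)\ge\rho/16$ for all halfspaces $G_1,G_2$.*

*Proof.* Let $A=G_1\cap G_2$. Color each $v\in V$ according to whether $x_v\in G_1$. Set a variable to true when its positive literal is colored differently from $f$.

Consider a clause that this assignment violates. If none of its last three quadruples is monochromatic, then all three of its literals have the color of $f$, and its first quadruple is monochromatic. So at least a $\rho/4$ fraction of the list is monochromatic.

Suppose $S$ is monochromatic and none of its four points lies in $A$. Then all four lie outside $G_1$, or all four lie outside $G_2$. The complement of a halfspace is convex, so $x_S\notin A$. Therefore
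$$\rho/4\le\mathbb P(x_S\notin A)+4\,\mathbb P(x_v\in A)\le4\,\mathrm{viol}(A).\qquad\square$$

**The distribution.** Take $\kappa\le\rho/64$ and set $\mu=32\epsilon/\rho$, so that $\mu\le p/2$. Draw $S$ and $v$ as above. Let $(X,Y)=(x_v,-1)$ with probability $\mu$, and $(X,Y)=(x_S,+1)$ otherwise.

Suppose $\varphi$ is satisfiable, and fix a satisfying assignment. Put $\sigma_v=1$ for true literals, and $\sigma_v=-1$ for false literals and for $f$. For each example, toss an independent coin $\xi\sim\mathrm{Bernoulli}(p)$. The human is right on the points $x_v$ with $\sigma_v=1$. On all other points the human is wrong exactly when $\xi=1$.

**Lemma A.2.** *This distribution belongs to $\mathcal P_=(d,d^{-1/2},p)$ and has $p/2\le\mathbb P(H\ne Y)\le p$. Every system with positive region $A$ has $L\ge\mu\,\mathrm{viol}(A)$.*

*Proof.* Let $M=\sum_v\sigma_ve_v+\frac34e_0$ and $R=\sum_v\sigma_ve_v-\frac34e_0$. Each quadruple contains both signs, so the average of $\sigma$ over it lies in $[-1/2,1/2]$. Thus:

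- $R^\top x_S\le-1/8$ and $M^\top x_S\ge1/8$.
- If $\sigma_v=-1$, then $R^\top x_v=-7/8$ and $M^\top x_v=-1/8$.
- If $\sigma_v=1$, then $R^\top x_v=1/8$.

Both vectors have norm at most $\sqrt{8N}$. After normalization, the margin is at least $1/(8\sqrt{8N})=d^{-1/2}$. The human's error lies between $(1-\mu)p\ge p/2$ and $p$.

On a positive point outside $A$, the system either predicts $-1$ or defers, so it errs with probability at least $p$. On a negative point in $A$ it always errs. Since $(1-\mu)p\ge\mu$, the last claim follows. $\square$

**Proof of Theorem 1.** Suppose the learner exists. Given $\varphi$, draw $n$ pairs $(X,Y)$ and their coins $\xi$. This does not require an assignment.

Call an example *undetermined* if $Y=-1$ and $\xi=1$. On every other example, $H$ is determined by $Y$ and $\xi$. The expected number of undetermined examples is $n\mu p\le32\kappa d/\rho$. Reject if there are more than $320\kappa d/\rho$ of them, which happens with probability at most $1/10$.

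Otherwise, enumerate all choices of $H$ on the undetermined examples. Run the learner on each resulting sample for at most $2^{\kappa d}$ steps. Accept if some run returns halfspaces with $\mathrm{viol}(G_1\cap G_2)<\rho/16$.

If every assignment violates at least $\rho N$ clauses, Lemma A.1 shows that we never accept. If $\varphi$ is satisfiable, one of the choices is the true sample from the distribution of Lemma A.2. With probability at least $2/3$ the learner has error at most $\epsilon$ on that distribution, and then $\mathrm{viol}(A)\le\epsilon/\mu=\rho/32$. So we accept with probability at least $2/3-1/10$, which repetition amplifies.

The total time is $2^{O(\kappa N/\rho)}\mathrm{poly}(N)$, with an absolute constant in the exponent. For small enough $\kappa$, this contradicts Gap-ETH. $\square$

### A.3 Section 4.2 (Complementarity)

Call a finite list of labeled rational points *realizable* if an intersection of two halfspaces classifies it perfectly.

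**Fact (Khot and Saket, 2011).** *For all constants $\ell$ and $\eta>0$, there is a randomized polynomial-time reduction from an NP-hard problem to labeled lists with the following properties. YES instances give realizable lists. With probability at least $9/10$, NO instances give lists on which every function of $\ell$ halfspaces has error at least $1/2-\eta$.*

**Proof of Theorem 2.** We may assume $\delta\le1/2$. Say that a function of $\ell$ halfspaces *solves* a list if its error is below $1/2-\delta/8$. From the learner we will build polynomial-size circuits that solve every realizable list. Solutions can be checked, so the Fact then gives $NP\subseteq BPP/\mathrm{poly}=P/\mathrm{poly}$.

A constant function solves any list in which more than a $1/2+\delta/4$ fraction of the labels are negative. Let $\mathcal F$ be any nonempty set of the remaining realizable lists of bit length $N$.

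After adding a constant coordinate, padding and rescaling, the points of each list lie in the unit ball of $\mathbb R^{N+1}$. Feasible linear programs have solutions of polynomial bit length. So for each list we can fix vectors $u,v$ of norm at most one such that, on its points, $|u^\top x|,|v^\top x|\ge\gamma_0=2^{-\mathrm{poly}(N)}$, and the label is $+1$ exactly when both products are positive.

**The distribution.** Let $d=b(N+1)+1$. Choose $b=\mathrm{poly}(N)$ large enough that
$$\gamma_0/\sqrt{b+1}\ge2^{-d^\alpha}\qquad\text{and}\qquad 3d^{1-\alpha}/b\le\delta/12.$$
Draw lists $I_1,\dots,I_b$ independently and uniformly from $\mathcal F$, and place them in orthogonal blocks of coordinates. Set $\mu=3\epsilon\le p$.

To draw an example, choose a uniform block and a uniform point of its list. Keep a positive point with probability $\mu/p$, and a negative point with probability $\mu$. If the point is not kept, output the last basis vector with label $+1$. Define
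$$M^*=\frac{(u_1,\dots,u_b,0)}{\sqrt{b+1}},\qquad R^*=\frac{(-v_1,\dots,-v_b,1)}{\sqrt{b+1}}.$$
The human is right where $r^*=1$ and errs with probability $p$ elsewhere. This distribution lies in $\mathcal P_=(d,2^{-d^\alpha},p)$.

**A good system solves many blocks.** The restriction of the positive region to block $i$ is a function of $\ell$ halfspaces. Let $\mathrm{err}_i$ be its error on $I_i$, and let $\overline{\mathrm{err}}$ be the average over blocks. As in Lemma A.2, a missed positive point costs at least $p$ and an included negative point costs one. Hence $L\ge\mu\,\overline{\mathrm{err}}$. Also $L_{\rm triv}\le\mathbb P(Y=-1)\le\mu(1/2+\delta/4)$. When the learner succeeds,
$$\overline{\mathrm{err}}\le\max\{1/3,\ (1-\delta)(1/2+\delta/4)\}\le1/2-\delta/4.$$
By Markov's inequality, at least a $\delta/4$ fraction of the blocks are then solved. So an independent uniform block $i$ is solved with probability at least $\delta/6$.

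**Removing the human's help.** Modify the experiment so that the human is right on all negative examples from block $i$. The sample changes with probability at most $n\mu p/b\le\delta/12$. Hence $I_i$ is still solved with probability at least $\delta/12$. Positive points of a list are never deferred by $r^*$, so the modified experiment does not use $u_i$ or $v_i$.

By averaging, we can fix $i$, all random bits, and the other lists together with the values of $r^*$ on them, while preserving this probability over $I_i$. This gives a circuit that solves a $\delta/12$ fraction of $\mathcal F$. Its size is bounded by a polynomial in $N$ that does not depend on $\mathcal F$.

Start with $\mathcal F$ equal to all remaining lists of length $N$, remove those that the circuit solves, and repeat. There are at most $2^N$ lists, so $O(N/\delta)$ circuits cover them all. Run all the circuits and return the best output. $\square$

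### A.4 Section 4.3 (Arbitrary Models)

**Proof of Theorem 3.** Let $k\ge2$ and $J=kq$, and identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. For a secret $s$, let $Q_s^+$ be the distribution of an LWE sample $(a,v)$. Let $Q_s^-$ be the same distribution with $\lfloor q/2\rfloor$ added to $v$ modulo $q$.

**One block.** Consider the real number $t=(v-\langle a,s\rangle)/q$. Under $Q_s^+$ it lies within $1/8$ of an integer in $[-k(q-1),1]$, and there are at most $J$ such integers. Let $j_s$ be the most likely one, with ties broken by size. Its probability is at least $1/J$. Given $s$, we can find $j_s$ in polynomial time by computing the distribution of the integer $\langle a,s\rangle+e$ by convolution. Under $Q_s^-$, the distance from $t$ to every integer is at least $3/8-1/(2q)\ge1/3$.

Let $g_s=(t-j_s)^2-1/16$. Then $|g_s|\ge1/32$ on both supports. Moreover, $g_s$ is always positive under $Q_s^-$, and it is negative with probability at least $1/J$ under $Q_s^+$.

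Put $\omega=(1,a/q,v/q)$ and $x(a,v)=\omega\otimes\omega/(k+2)$, which has norm at most one. With $\theta=(-j_s,-s,1)$, define
$$W_s=\frac{\theta\otimes\theta-\frac1{16}\,e_1\otimes e_1}{3J^2}.$$
Since $\|\theta\|^2\le2J^2$, we have $\|W_s\|\le1$. The product $W_s^\top x$ has the sign of $g_s$ and magnitude at least $\gamma_0=1/(96J^2(k+2))$.

**The distribution.** Let $\Gamma=4/\gamma_0^2$ and $d=\Gamma(b+1)$. Choose $b=\mathrm{poly}(k)$ large enough that
$$d^\alpha\ge\frac{96J^2\Gamma}{c(1-c)}.\tag{1}$$
Set $\mu=2J\epsilon/(c(1-c))$. By (1) and $\epsilon\le d^{-\alpha}$, we have $\mu\le d^\alpha\epsilon\le1$. Draw independent uniform secrets $s_1,\dots,s_b$. Use $b$ orthogonal blocks of dimension $(k+2)^2$ and two further basis vectors $e_0,e_*$, all of which fit in $\mathbb R^d$.

With probability $1-\mu$, output $X=(e_0+e_*)/2$ and $Y=+1$. Otherwise choose a uniform block $i$. Let $Y=-1$ with probability $c$, and $Y=+1$ with probability $1-c$. Draw $(a,v)\sim Q_{s_i}^Y$, place $x(a,v)$ in block $i$, and output $X=(e_0+x(a,v))/2$. Define
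$$M^*=e_0,\qquad R^*=\frac{W_{s_1}\oplus\dots\oplus W_{s_b}-e_*}{\sqrt{b+1}}.$$
The human is right where $r^*=1$ and errs with probability $p$ elsewhere. Every non-deferred point has label $+1$, and the margin is at least $\gamma_0/(2\sqrt{b+1})=d^{-1/2}$. So the distribution lies in $\mathcal P_=(d,d^{-1/2},p)$. Furthermore,
$$\mathbb P(r^*=1)\le\beta:=\mu\big(1-(1-c)/J\big)\le d^\alpha\epsilon.$$
The budget $\beta$ does not depend on the secrets. Either goal in the theorem implies
$$L_c(m,r)\le c\beta+\epsilon.\tag{2}$$

**A good system distinguishes in many blocks.** Let $\phi=(1-r)m\in\{-1,0,1\}$. Checking these three values and using $c\le1/2$ gives two bounds. The loss on a positive example is at least $c(1-\phi)$, and the loss on a negative example is at least $c+(1-c)\phi$.

Let $\mathrm{adv}_i=\mathbb E_{Q_{s_i}^+}\phi-\mathbb E_{Q_{s_i}^-}\phi$, with $\phi$ evaluated on the points of block $i$. Let $\overline{\mathrm{adv}}$ be the average over blocks. Then
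$$L_c(m,r)\ge\mu\big(c-c(1-c)\,\overline{\mathrm{adv}}\big).$$
Together with (2), this gives $\overline{\mathrm{adv}}\ge1/(2J)$. Since $\mathrm{adv}_i\le2$, at least a $1/(8J)$ fraction of the blocks then have $\mathrm{adv}_i\ge1/(4J)$. An independent uniform block $i$ therefore has this property with probability at least $1/(12J)$.

By (1) and $d/b\le2\Gamma$, the sample contains a human mistake in block $i$ with probability at most
$$\frac{n\mu p}{b}\le\frac{4J\Gamma d^{-\alpha}}{c(1-c)}\le\frac1{24J}.$$
So if we make the human always right in block $i$, we still have $\mathrm{adv}_i\ge1/(4J)$ with probability at least $1/(24J)$.

**The distinguisher.** Given challenge samples, choose $i$ uniformly and generate the secrets of all other blocks. Fill block $i$ from the challenge, shifting $v$ by $\lfloor q/2\rfloor$ for negative examples, and set $H=Y$ there. Run the learner within its time bound, and reject if it returns no circuit. Use fresh challenge samples to estimate $\mathrm{adv}_i$ to within $1/(10J)$, with failure probability $2^{-k}$. Accept if the estimate is at least $1/(8J)$.

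On LWE samples we accept with probability at least $1/(24J)-2^{-k}$. On uniform samples the shift does not change the distribution, so $\mathrm{adv}_i=0$ and we accept with probability at most $2^{-k}$. The running time is $\mathrm{poly}(k)$, which contradicts LWE. $\square$

### A.5 Section 5 (Upper Bounds)

We prove the two bounds of Theorem 4 separately. Both algorithms hold a pair $(M,R)$ at the start of each round and define $s,B,F$ as in Section 5. Let $U$ count the applications of rule (a). Call a round *bad* if $B=1$ and $s\le0$, or if $s>0$ and $r^*(x)=0$. Let $T$ count the bad rounds.

Each example is independent of the current pair, so the output satisfies $\mathbb E D\le\mathbb ET/n$. By Markov's inequality, it suffices to bound $\mathbb ET$.

**Lemma A.3.** *The algorithm of Section 5 has $\mathbb ET\le4/(p\gamma^2)$.*

*Proof.* Rule (a) is a perceptron update on a point with $yM^{*\top}x\ge\gamma$, so $U\le\gamma^{-2}$. Let $\Phi=\|R-R^*/\gamma\|^2$ and $u=R^{*\top}x/\gamma$. Adding $ax$ to $R$ changes $\Phi$ by at most $2a(s-u)+a^2$. When $s\le0$, the number $w=1+\lfloor-s\rfloor$ satisfies $\max(1,|s|)\le w\le1+|s|$.

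The vector $R$ changes only in bad rounds. Condition on the past and on $(x,y)$. There are three cases.

1. *$B=1$, $s\le0$ and $r^*=1$.* Here $F=0$ and $s-u\le-w$. The change is at most $-2p+p^2\le-p$.
2. *$B=1$, $s\le0$ and $r^*=0$.* Here $s-u\ge-w$ and $\mathbb EF=p(x)\ge p$. The expected change is at most $2(p(x)-p)+\mathbb E(p-F)^2\le3p(x)-2p$.
3. *$s>0$ and $r^*=0$.* Here $s-u\ge1$. With probability $p(x)$ the change is at most $-1$, and otherwise it is zero. Its expectation is at most $-p$.

In case 2, $p(x)$ is the conditional probability that rule (a) applies. Summing over the rounds gives
$$0\le\mathbb E\Phi_{\rm final}\le\gamma^{-2}-p\,\mathbb ET+3\,\mathbb EU,$$
which proves the claim. Since $\|R\|\le n$, each $w$ is an integer at most $n+1$, so all bit lengths stay polynomial. $\square$

For the second bound we use two published facts. Let $K$ be the ball of radius two about the origin.

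- **Borell (1974).** There is an absolute constant $C_0\ge1$ such that $\mathbb E_\pi\exp\big(|z|/(C_0\mathbb E_\pi|z|)\big)\le2$ for every log-concave density $\pi$ and every nonzero affine function $z$. In particular, $\mathbb E_\pi z^2\le2C_0^2(\mathbb E_\pi|z|)^2$.
- **Lovász and Vempala (2006).** If $\psi$ is concave and $\Lambda$-Lipschitz, the density proportional to $e^\psi$ on $K$ can be sampled to total variation distance $\eta$ with $\mathrm{poly}(d,\log(2+\Lambda),1/\eta)$ operations and evaluations of $\psi$.

**The second algorithm.** Maintain concave functions $\psi_M,\psi_R$ on $K$, both initially zero. Each defines a density $\pi\propto e^\psi$. In each round, $M$ and $R$ are approximate means of their densities. Here $\bar\theta$ is an *approximate mean* of $\pi$ if
$$|z(\bar\theta)-\mathbb E_\pi z|\le\tfrac12\mathbb E_\pi|z|+\gamma/4\quad\text{for every 1-Lipschitz affine }z.\tag{3}$$
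Write $z_-=\max(-z,0)$. Keep the conditions of rules (a)–(c), and replace the updates by:

- (a) $\psi_M\leftarrow\psi_M-\lambda z_-$, where $z(\theta)=y\theta^\top x-\gamma/2$.
- (b) $\psi_R\leftarrow\psi_R-\lambda(pz_-+Fz)$, where $z(\theta)=\theta^\top x-\gamma/2$.
- (c) $\psi_R\leftarrow\psi_R-\lambda z_-$, where $z(\theta)=-\theta^\top x-\gamma/2$.

These updates preserve concavity. Let $C=8C_0^2$, and let $w=\mathbb E_\pi|z|$ for the density being updated. The step size is computed from $\pi$ and $z$ alone, and satisfies
$$\frac1{2Cw}\le\lambda\le\frac1{Cw}.\tag{4}$$

**Lemma A.4.** *If (3) and (4) always hold, then $\mathbb ET=O(d\log(4/\gamma)/p)$.*

*Proof.* Whenever a rule applies, $z(\bar\theta)\le-\gamma/2$. By (3), $-w\le\mathbb E_\pi z\le w/2-\gamma/4$. Hence $w\ge\gamma/6$ and $\mathbb E_\pi z_-\ge w/4$. Put $\kappa_0=1/(16C)$. For $a\in[0,1]$, the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives
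$$\mathbb E_\pi e^{-a\lambda z_-}\le1-a\lambda w/4+a\lambda^2C_0^2w^2\le1-a\lambda w/8\le e^{-a\kappa_0}.\tag{5}$$

Let $\Delta=d\ln(4/\gamma)$. A ball of radius $\gamma/2$ about $M^*$ or $R^*$ lies in $K$ and has an $e^{-\Delta}$ fraction of its volume. On the ball about $M^*$, the function $\psi_M$ stays zero. By (5), each application of rule (a) lowers $\ln\int_Ke^{\psi_M}$ by at least $\kappa_0$. Thus $U\le\Delta/\kappa_0$.

Now fix $\theta$ in the ball about $R^*$. Rule (c) does not change $\psi_R(\theta)$, and neither does rule (b) when $r^*(x)=1$. When $r^*(x)=0$, rule (b) has $z(\theta)<0$ and adds $\lambda|z(\theta)|(F-p)$. This has nonnegative conditional expectation, so $\mathbb E\psi_R(\theta)\ge0$ at the end. Let $Z=\int_Ke^{\psi_R}/\mathrm{vol}(K)$. Jensen's inequality on the small ball gives $\mathbb E\ln Z\ge-\Delta$ at the end.

Initially $\ln Z=0$, and it changes as follows:

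- Rule (b) with $F=0$ lowers it by at least $\kappa_0p$, by (5).
- Rule (b) with $F=1$ raises it by at most $\ln\mathbb E_\pi e^{\lambda|z|}\le\ln2\le1-\kappa_0p$. This occurs at most $U$ times.
- A round with $s>0$ and $r^*(x)=0$ triggers rule (c) with probability at least $p$. By (5), it lowers $\ln Z$ by at least $\kappa_0p$ in expectation.

Therefore $-\Delta\le-\kappa_0p\,\mathbb ET+\mathbb EU$, which gives $\mathbb ET\le2\Delta/(\kappa_0^2p)$. $\square$

**Implementation.** While (3) and (4) hold, we have $\lambda=O(1/\gamma)$. Both functions are then $O(n/\gamma)$-Lipschitz, so their densities can be sampled in polynomial time.

Let $\Sigma$ be the covariance of $\pi$. The average of $j$ independent samples has expected squared $\Sigma^{-1}$-distance $d/j$ from the mean. Every affine $z$ satisfies $\mathbb E_\pi z^2\le2C_0^2(\mathbb E_\pi|z|)^2$. By the Cauchy–Schwarz and Markov inequalities, (3) therefore holds with probability $1-O(d/j)$. The term $\gamma/4$ leaves room for rounding. By Chebyshev's inequality, a sample average of $|z|$ gives (4) with probability $1-O(1/j)$.

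Take $j=O(nd)$ with a large enough constant, and a small enough inverse-polynomial sampling error. With probability at least $0.9$, the run then coincides with an ideal run that uses exact samples and replaces each failed estimate by the exact value. Lemma A.4 applies to the ideal run, which has $D\le\epsilon$ with probability at least $0.9$ once $n\ge20\Delta/(\kappa_0^2p\epsilon)$. The actual run thus succeeds with probability at least $0.8$. Together with Lemma A.3, this proves Theorem 4. $\square$
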